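# Safety in Numbers: A Dichotomy for Data Marketplaces with Selective Buyers and Endogenous Privacy Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sen, Wang and Ziani model a data marketplace in which a user's privacy cost grows with the number of buyers who obtain her record. Their buyers sample users uniformly. We let each buyer choose how to divide his budget among segments of the population, and ask which sampling rules keep the marketplace well behaved. We answer this for all rules that are continuous, spend as much of the budget as supply allows, and are consistent (withdrawing unbought records does not change the purchase).

Call a rule *safe* if additional participants never raise anyone's probability of being sampled. With safe rules and nondecreasing participation benefits, there is a largest equilibrium, it is nondecreasing in the price, and approximate equilibria are easy to find. Our main theorem is the converse. Fix *any* unsafe rule in the class and let *every* buyer use it. Then, even with uniform privacy valuations and a constant benefit, finding an $\varepsilon$-equilibrium is PPAD-hard for a constant $\varepsilon$. The highest equilibrium participation rate with $K$ buyers is NP-hard to approximate within $K^{1-\beta}$, for every $\beta>0$. In some markets, a price increase of less than 1% takes participation from at least 99% to at most 1%. Standard learning tasks lie on both sides. With uniform valuations and a constant benefit, the largest equilibrium can be computed exactly in polynomial time when buyers estimate stratified means, while finding an approximate equilibrium is PPAD-complete when they fit straight lines.

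## 1 Introduction

Many online services are financed by reselling their users' data. A person who considers joining one must weigh the service against her exposure: the number of third parties that will end up holding her record. This number depends on the price of data, on the buyers' budgets, and on who else has joined.

Sen, Wang and Ziani [17] give a model of this feedback. They reduce equilibrium to one equation in the participation rate, solve it in closed form for uniform valuations with constant or linear benefits, and argue that a platform can use its price to protect privacy and attract users. Their analysis assumes that buyers do not care whose records they receive [17, Assumption 3.1]. Under this assumption users enjoy *safety in numbers*. A newcomer absorbs part of a fixed demand, and so can only lower the exposure of everyone else.

Learners, however, do care whose records they receive. A pollster stratifies his sample, and an analyst who fits a trend wants observations at both ends of the range. For the analyst, new users at one end make records at the other end more useful, so one group's decision to join can raise another group's privacy cost. We ask for which learners the picture in [17] survives. The answer is that safety in numbers is necessary as well as sufficient. One violation of it, however slight, lets copies of a single learner, with different budgets and segments, simulate arbitrary circuits.

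**Summary of contributions:**

- In Section 2, we extend the model of [17] to a population divided into segments, with a sampling rule for each buyer.
- In Section 3, we show that under uniform valuations and a constant benefit, equilibrium is a rationing condition on each segment.
- In Section 4, we prove the dichotomy for continuous, budget-spending, consistent rules. The main result is Theorem 4.4. Every unsafe rule in this class, with no other kind of buyer present, makes equilibria hard to find and participation hard to predict. It also yields markets with no largest equilibrium, and markets in which a higher price drives almost everyone away.
- In Section 5, we place stratified mean estimation on the tractable side and simple linear regression on the hard side.

**Related work:** Privacy costs that depend on the number of buyers appear in [13, 17]. Other forms of endogenous participation under privacy costs are studied in [3, 12]. Chaudhury et al. [5, 6] study pricing for budget-constrained buyers who choose among datasets, with the supply of data fixed. Akrami and Chaudhury [1] prove PPAD-hardness of fair and stable data exchange with complementary datasets. Their model is one of exchange rather than participation, and their reduction constructs suitable utilities. Ours must work with whichever rule it is given.

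The condition in Section 3 has the form of a fixed-price equilibrium with rationing, due to Drèze [9]. Consistency and the quota condition on rules come from the stable schedule matching model of Alkan and Gale [2], and for consistent rules safety is their substitutability axiom. Theorem 4.2 is a direct application of monotone methods [18, 19]. The exact algorithm of Theorem 4.3 follows a descending path on which each breakpoint is crossed once. This idea is used for financial networks [4, 10] and for diversifying stable assignments [15], and we adapt it to network effects across segments.

The closest precedents for our converse are maximal domain theorems, such as that of Gul and Stacchetti [14], and the theorem of Chen, Paparas and Yannakakis [7]. The latter proves PPAD-hardness for Arrow–Debreu markets that combine any "non-monotone" family of utilities with linear utilities. Its authors ask whether the gap between that condition and gross substitutability can be narrowed, and whether the linear traders can be removed. We study a different equilibrium notion and do not answer those questions. For our notion, there is no gap and no auxiliary type of buyer is needed. Our PPAD reduction starts from the Pure-Circuit problem [8].

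## 2 Model

Vectors are compared coordinatewise. In computational statements, all numerical inputs are rational.

**Platform:** As in [17], the platform sells records at one price $P>0$ per unit mass.

**Users:** A non-atomic population is divided into $n$ segments, for example by age or region. Segment $j$ has size $N_j>0$, and its privacy valuations $v\in[0,1]$ have distribution $F_j$. If a fraction $\alpha_j$ of the segment joins, its *availability* is $s_j=\alpha_jN_j$. The segment is *full* if $s_j=N_j$. The *participation rate* is $\sum_j s_j/\sum_j N_j$.

A participant in segment $j$ with valuation $v$ has utility $Q_j(s)-v\,e_j(s)$. The benefit $Q_j(s)\ge0$ is nondecreasing in $s$, and the *exposure* $e_j(s)$ is the expected number of buyers who obtain her record. A non-participant has utility $0$.

**Buyer behavior:** There are $K$ buyers. Buyer $k$ has budget $B_k>0$, so he can afford a mass $b_k=B_k/P$, his *quota*. He buys as many relevant records as he can, and his task determines which ones.

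**Definition 2.1 (Sampling Rule).** A *rule* with $m$ slots is a continuous map $d:\mathbb R_{\ge0}^m\to\mathbb R_{\ge0}^m$ such that
$$d(s)\le s\qquad\text{and}\qquad \sum_i d_i(s)=\min\Big(1,\sum_i s_i\Big).\tag{1}$$

Each buyer has a rule $d$ and assigns distinct segments to its slots. If his quota is $b$ and these segments have availabilities $s$, he buys the masses $b\,d(s/b)$, sampling uniformly within each segment.

Let $X_j(s)$ be the total mass bought from segment $j$. Then $e_j(s)=X_j(s)/s_j$ when $s_j>0$. When $s_j=0$, we let $e_j(s)$ be the number of buyers who use segment $j$. The model of [17] is the case $n=1$.

**Summary of Interactions:**

1. The platform posts $P$.
2. Each buyer submits his quota, segments and rule.
3. Users decide whether to join, and join when indifferent.
4. The platform executes each buyer's rule on the available records.

## 3 Equilibrium Conditions

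The fraction of segment $j$ that wishes to participate at the profile $s$ is
$$\phi_j(s)=\Pr_{v\sim F_j}\big[v\,e_j(s)\le Q_j(s)\big].$$

**Definition 3.1.** A profile $s$ is an *$\varepsilon$-equilibrium* if $|\alpha_j-\phi_j(s)|\le\varepsilon$ for all $j$. It is an *equilibrium* if this holds with $\varepsilon=0$.

For $n=1$ and $\alpha>0$ this is the equilibrium equation of [17], and $\varepsilon$ plays the role of the tolerance in their grid search. Our negative results use their simplest assumptions on users.

**Definition 3.2 (Basic Market).** A market is *basic* if every $F_j$ is uniform on $[0,1]$ and every $Q_j$ equals the same constant $Q>0$.

**Claim 3.1.** In a basic market, $\alpha_j=\phi_j(s)$ if and only if
$$X_j(s)\le QN_j,\quad\text{with equality unless segment } j \text{ is full.}\tag{2}$$
An equilibrium exists, and every equilibrium has $\alpha_j\ge\min(1,Q/K)$ for all $j$.

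*Proof.* We have $\phi_j=\min(1,Q/e_j)\ge\min(1,Q/K)$, reading $Q/0$ as $\infty$. So both conditions fail when $s_j=0$. When $s_j>0$, the equation reads $s_j=\min(N_j,\ s_jQN_j/X_j)$, which is (2). The map $s\mapsto(N_j\phi_j(s))_j$ is a continuous self-map of the box $\prod_j[N_j\min(1,Q/K),N_j]$, so Brouwer's theorem gives an equilibrium. ∎

Thus segment $j$ behaves like a good in fixed supply $QN_j$, although its records can be copied freely. Its availability $s_j$ acts as a ration that is common to all buyers.

## 4 A Dichotomy for Market Equilibria

### 4.1 Preliminaries

**Definition 4.1.** A rule $d$ is *consistent* if $d(s)\le s'\le s$ implies $d(s')=d(s)$. It is *safe* if each sampling probability $d_i(s)/s_i$ is nonincreasing in every coordinate of $s$, on the set where $s_i>0$.

A rule that picks the unique best sample for some objective is consistent, since removing unchosen options does not change the best one. Uniform sampling across segments is not consistent, but it is safe: its sampling probability is $\min(1,1/\sum_i s_i)$.

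**Claim 4.1.** Let $d$ be consistent, and fix a slot $i$ and the other availabilities $s_{-i}$. There is $c\in[0,1]$ such that $d_i(t,s_{-i})=\min(t,c)$ for all $t$, and the vector $d(t,s_{-i})$ is constant for $t\ge c$. Moreover, $d$ depends only on the numbers $\min(s_l,1)$, and so is uniformly continuous.

*Proof.* Let $f(t)=d_i(t,s_{-i})$. Take any $t$ with $c:=f(t)<t$; for example, $t=2$ qualifies. Let $T=\sup\{t'\ge t:f(t')=c\}$. If $T$ is finite, continuity gives $T'>T$ with $f(T')<t$. Consistency then gives $f(T')=f(t)=c$, a contradiction. So $T=\infty$, and by consistency $d(\cdot,s_{-i})$ is constant on $[c,\infty)$.

In particular, every $t$ with $f(t)<t$ yields the same $c$, so $f(t)=t$ for $t<c$. The last statement is consistency applied with $s'_l=\min(s_l,1)$. ∎

Hence a consistent rule is unsafe exactly when, at some profile, raising the availability in one slot raises the purchase in another.

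**Definition 4.2 (Level Rule).** Let $\psi_1,\dots,\psi_m$ be continuous nondecreasing functions on $[0,1]$ with $\psi_i(0)=0$ and $\psi_i(1)\ge1$. Let $\tau(s)$ be the least $\tau$ with $\sum_i\min(s_i,\psi_i(\tau))\ge1$, or $1$ if there is none. The associated *level rule* is $d_i(s)=\min(s_i,\psi_i(\tau(s)))$.

The vectors $\min(s,\psi(\tau))$ form a chain, so exactly one of them satisfies (1). It follows that $d$ has a closed graph and, being bounded, is continuous. Since $\tau(s)$ is nonincreasing, every level rule is safe. The choice $\psi_i(\tau)=\tau$ gives the *equal split* rule.

### 4.2 Market Equilibria in the Safe Case

The proofs for this case are in Appendix A. Different buyers may use different rules.

**Theorem 4.2 (Safe Case).** Suppose every buyer's rule is safe. For all valuation distributions and nondecreasing benefits:

1. **Largest Equilibrium.** There is an equilibrium $s^*$ with $s^*\ge s$ for every equilibrium $s$. No user is better off at $s$ than at $s^*$.
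2. **Price.** $s^*$ is nondecreasing in $P$.
3. **Computation.** An $\varepsilon$-equilibrium $s\ge s^*$ can be found with at most $4n/\varepsilon+1$ evaluations of $\phi$, each to accuracy $\varepsilon/4$.

An $\varepsilon$-equilibrium need not be close to an exact one. The next theorem finds $s^*$ itself. It covers the constant and linear benefits of [17], as well as piecewise-linear benefits that are concave or S-shaped.

**Theorem 4.3 (Exact Computation).** Suppose that valuations are uniform and that every buyer has a level rule with piecewise-linear $\psi_i$. Suppose also that $Q_j(s)=q_j(\sum_i c_{ji}s_i)$, where $c_{ji}\ge0$ and $q_j$ is continuous, nondecreasing and piecewise linear. If all pieces are listed in the input, then $s^*$ can be computed exactly in polynomial time.

### 4.3 Market Equilibria in the Unsafe Case

We now state the main theorem, which is proved in Appendix B. Its markets contain only one kind of learner: buyers differ in nothing but their budgets and segments.

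**Theorem 4.4 (Unsafe Case).** Let $d$ be any consistent rule that is not safe. There are constants $Q,\varepsilon>0$, depending only on $d$, such that the following hold for basic markets with benefit $Q$ in which every buyer uses $d$. Here $\beta\in(0,1/2)$ is any constant.

1. **Computation.** Finding an $\varepsilon$-equilibrium is PPAD-hard.
2. **No Largest Equilibrium.** Some market has no largest equilibrium.
3. **Prediction.** It is NP-hard to distinguish markets in which some equilibrium has participation rate at least $1-K^{\beta-1}$ from markets in which every equilibrium has participation rate at most $K^{\beta-1}$.
4. **Price.** There are a market and $\xi\in(0,\beta)$ such that every equilibrium at $P=1$ has participation rate at least $1-\beta$, and every equilibrium at $P=1+\xi$ has participation rate at most $\beta$.

The exponent in part 3 is optimal, because Claim 3.1 guarantees a participation rate of at least $\min(1,Q/K)$.

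The source of hardness is that a fixed budget turns any violation of safety into an amplifier. Suppose users leave a buyer's first segment, so that he buys $\kappa$ less there. Suppose that as a result he also buys $\eta>0$ less from his second segment. By (1), he must buy $\kappa+\eta$ more from the remaining segments. A shift in demand has thus been inverted in one place and magnified in another. Repeating the magnification restores a weak signal to full strength.

The difficulty is to connect these amplifiers. A segment can receive a buyer's displaced demand only if it has records left to sell him. If demand could move only toward larger segments, there would be no feedback loops. We show that every consistent rule other than equal split can also move demand to a strictly *smaller* segment. The rule $d$ can therefore supply its own wiring.

**Corollary 4.5 (Dichotomy).** Let $\mathcal R$ be a family of consistent rules, and consider basic markets whose buyers use rules from $\mathcal R$. The following are equivalent:

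- (a) Every rule in $\mathcal R$ is safe.
- (b) Every market has a largest equilibrium.
- (c) In every market, the highest equilibrium participation rate is nondecreasing in $P$.

Suppose further that $\mathcal R$ is finite and that its rules can be evaluated in time polynomial in the input length and the number of bits of precision. If (a) holds, an $\varepsilon$-equilibrium can be found in time polynomial in the input length and $1/\varepsilon$. Otherwise, finding one is PPAD-hard for a constant $\varepsilon$.

*Proof.* If (a) holds, apply Theorem 4.2. Since $\phi_j=\min(1,Q/e_j)$ is $(1/Q)$-Lipschitz in $e_j$, polynomially many bits of precision suffice. If (a) fails, apply Theorem 4.4 to an unsafe rule. ∎

**Comparison with exogenous privacy costs:** If each exposure $e_j$ were a fixed number, $\phi$ would be nondecreasing whatever the buyers did. With a constant benefit, the equilibrium would be unique and independent of the price. All four phenomena in Theorem 4.4 therefore require endogenous costs. None of them requires network effects in the benefit.

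**Remark 4.1 (Scope).** Theorem 4.4 is a worst-case statement about markets with many segments, and we do not optimize its constants. The dichotomy does not classify unsafe rules that are inconsistent, or buyers who keep part of their budget while relevant records remain.

## 5 Applications to Learning Tasks

### 5.1 Estimating a Mean

Suppose a buyer estimates a weighted average of segment means. The weights are $w_i>0$ and the standard deviations within segments are $\sigma_i>0$. A sample $x$ gives variance proportional to $\sum_i w_i^2\sigma_i^2/x_i$. The best sample subject to $x\le s$ is Neyman's allocation [16] with caps, $x_i=\min(s_i,w_i\sigma_i\tau)$. After rescaling $\tau$, this is a level rule with linear $\psi_i$.

**Corollary 5.1.** If all buyers estimate stratified means, and valuations and benefits are as in Theorem 4.3, then the largest equilibrium can be computed exactly in polynomial time.

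The same holds for buyers with linear, or separable piecewise-linear concave, utilities and fixed tie-breaking. Buying the pieces in order of decreasing slope is a piecewise-linear level rule.

### 5.2 Fitting a Line

Now suppose a buyer regresses an outcome on a covariate that equals $-1$, $0$ and $1$ in his three segments. The model has an intercept and homoscedastic noise. For a sample $x$ of total mass $1$, the variance of the least-squares slope is inversely proportional to
$$V(x)=x_1+x_3-(x_3-x_1)^2 .$$

On $\{0\le x\le s,\ \sum_i x_i=1\}$, all maximizers of $V$ have the same $x_3-x_1$ by strict concavity in that difference, and hence the same $x_1+x_3$. So the maximizer is unique. As the unique solution of a convex quadratic program with right-hand side $s$, it is continuous and piecewise linear in $s$. Setting $d(s)=s$ when $\sum_i s_i\le1$, we obtain a consistent rule $d$.

Writing $z=x_3-x_1$, we have $V=2x_1+z-z^2\le 2x_1+1/4$. It follows that
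$$d(t,1,1)=\big(t,\ \tfrac12-2t,\ \tfrac12+t\big)\qquad\text{for }0\le t\le\tfrac14 .$$
Each user who joins the first segment causes one more record to be bought from the third, so the rule is unsafe.

**Corollary 5.2.** For basic markets in which every buyer fits a line in this way, finding an $\varepsilon$-equilibrium is PPAD-complete for a constant $\varepsilon>0$.

*Proof.* Hardness is Theorem 4.4. The Brouwer map in Claim 3.1 is computable in polynomial time and has a Lipschitz constant of polynomial bit length. Finding a point that such a map moves by at most a given amount is in PPAD [11]. ∎

## A Proofs for the safe case

### A.1 Proof of Theorem 4.2

Buyer $k$ evaluates his rule at $Ps/B_k$. By safety, his sampling probabilities are nonincreasing in $s$ and in $P$. Our convention sets them to $1$ on empty segments, which preserves this. So exposures are nonincreasing, and $\phi$ is nondecreasing, in $s$ and in $P$.

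By Tarski's theorem [18], a monotone self-map of a complete lattice has a largest fixed point, which dominates every point that the map sends weakly upward. This gives $s^*$, and
$$s^*\text{ is the largest profile with }\alpha\le\phi(s).\tag{3}$$
A user's equilibrium utility is $\max(0,Q_j(s)-ve_j(s))$, which is nondecreasing in $s$. This proves part 1. After a price increase the old $s^*$ still satisfies $\alpha\le\phi(s)$, so (3) gives part 2.

For part 3, start with all segments full. While the estimate of some $\phi_j(s)$ is below $\alpha_j-\varepsilon/2$, lower that $\alpha_j$ by $\varepsilon/4$. The new $\alpha_j$ still exceeds the old $\phi_j(s)$. By monotonicity, the invariants $\alpha\ge\phi(s)$ and $s\ge s^*$ are preserved. There are at most $4n/\varepsilon$ steps, and at the end $0\le\alpha_j-\phi_j(s)\le3\varepsilon/4$ for all $j$. ∎

### A.2 Proof of Theorem 4.3

**Step 1: A piecewise-linear system.** Let $\psi_{kj}$ be buyer $k$'s function for segment $j$, and let it be zero if he does not use $j$. Treat the buyers' levels $\tau_k\in[0,1]$ as variables. The point $w=(s,-\tau)$ then ranges over a box with $n+K$ coordinates. Attach one function to each coordinate:
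$$G_j(w)=N_jQ_j(s)-\sum_k\min\big(s_j,b_k\psi_{kj}(\tau_k)\big),\qquad G_{n+k}(w)=\sum_j\min\big(s_j,b_k\psi_{kj}(\tau_k)\big)-b_k .$$
Each $G_i$ is nondecreasing in all coordinates other than $i$.

Call a coordinate $i$ *free* if it is above its lower bound. A free coordinate is *slack*, *tight* or *violated* according as $G_i$ is positive, zero or negative.

Let $\tau_k(s)$ be buyer $k$'s true level at $s$. If $w$ has no violated coordinate, then $\tau_k\ge\tau_k(s)$ for all $k$. Hence $X_j(s)\le N_jQ_j(s)$ whenever $s_j>0$. For uniform valuations this says $\alpha\le\phi(s)$, so $s\le s^*$ by (3), and $\tau\ge\tau(s^*)$. The point $w^*=(s^*,-\tau(s^*))$ itself has no violated coordinate, so it is the largest such point.

Define the following *test functions*:

- $\sum_i c_{ji}s_i-p$, for each breakpoint $p$ of $q_j$;
- $p-\tau_k$, for each breakpoint $p$ of $\psi_{kj}$;
- $s_j-f(\tau_k)$, for each affine piece $f$ of $b_k\psi_{kj}$.

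There are polynomially many, and all are affine and nondecreasing in $w$. Let $C(w)$ be the set of points $z\le w$ in the box at which every test function that is positive at $w$ is still nonnegative. No test function takes both signs on $C(w)$. So on this set $G(z)=G(w)-\Gamma(w-z)$, for an explicit matrix $\Gamma$ with nonnegative off-diagonal entries.

**Step 2: The algorithm.** Start at the top of the box. While some coordinate $r$ is violated, make the following move.

Draw an arc $l\to i$ whenever $l\ne i$ and $\Gamma_{il}>0$. Let $U$ be the set of tight coordinates reachable from $r$ through tight coordinates. Find $\Delta\ge0$, with sum $1$ and support in $U\cup\{r\}$, such that
$$(\Gamma\Delta)_U=0,\qquad\text{or}\qquad\Delta_r=0\ \text{ and }\ (\Gamma\Delta)_U\ge0.\tag{4}$$

One of these two linear programs is feasible. To see this, restrict $\Gamma$ to $U\cup\{r\}$ and replace row $r$ by zeros. The resulting matrix has eigenvalue $0$, and becomes nonnegative after adding a multiple of the identity. By the Perron–Frobenius theorem it has an eigenvector $\Delta\ge0$ with a nonnegative eigenvalue. If $\Delta_r>0$, row $r$ forces this eigenvalue to be $0$.

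Move along $w-t\Delta$ until the first time $T>0$ at which one of the following happens:

- (i) a positive test function reaches zero;
- (ii) a free coordinate reaches its lower bound;
- (iii) a slack coordinate becomes tight;
- (iv) $r$ becomes tight.

**Step 3: Moves preserve $w\ge w^*$.** Suppose not, and let $t<T$ be the last time at which $z=w-t\Delta\ge w^*$. We show that $z_i>w_i^*$ for all $i\in U\cup\{r\}$, which contradicts the choice of $t$.

Each such $i$ is free at $z$. So if $z_i=w^*_i$, then $G_i(w^*)\ge0$, and hence $G_i(z')\ge0$ for every $z'\ge w^*$ with $z'_i=z_i$. This is impossible for $i=r$, because $G_r(z)<0$.

Now proceed by induction along an arc $l\to i$ with $i\in U$ and $z_l>w_l^*$. By (4), $G_i(z)\le0$. Lowering $z_l$ slightly gives a point $z'\ge w^*$ in $C(w)$ with $z'_i=z_i$ and $G_i(z')<0$. So $z_i>w^*_i$.

It follows that the algorithm can stop only at $w^*$.

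**Step 4: Running time.** During a move, $G_i$ is nonincreasing for every $i\ne r$, and $G_r$ stays at most $0$. So no coordinate ever becomes slack again. Events (i)–(iii) therefore happen at most once per test function or coordinate.

If a move ends with (iv), then $\Delta_r>0$, so $(\Gamma\Delta)_U=0$. Tight coordinates outside $U$ receive no arc from $U\cup\{r\}$ and are unaffected. Such a move removes one violation and creates none. Hence at most $n+K$ of these moves occur in a row, and the total number of moves is polynomial.

Finally, take each $\Delta$ to be a basic feasible solution, so that its bit length is polynomial in the input. The time $T$ is an affine function of $w$ whose coefficients have polynomial bit length. Each move thus adds only polynomially many bits to the common denominator of $w$. ∎

## B Proofs for the unsafe case

Fix a consistent unsafe rule $d$ with $m$ slots. The price is $1$ unless stated otherwise, so budgets equal quotas. Part 1 lets us prescribe a separate capacity for each segment. Parts 2–4 build wires, switches and logic. Part 5 proves Theorem 4.4.

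### B.1 Part 1: From Designs to Basic Markets

A *design* consists of segments and buyers. Segment $j$ has a rational size $N_j>0$ and a rational *capacity* $D_j\ge2$, and is used by $K_j\ge1$ buyers. Each buyer has a rational quota. He either uses $d$ or is *simple*, meaning that he uses one segment $j$ and buys $\min(s_j,b)$. Segment $j$ is *balanced* at $s$ if
$$X_j(s)\le D_j+1,\qquad\text{and}\qquad X_j(s)\ge D_j-1\ \text{ unless } j\text{ is full}.$$
A *pad* is a segment with one buyer and capacity $N_j+2$. A balanced pad is always full.

Given a rational $Q\ge\max_jD_j/N_j$, we *realize* a design as a basic market in two steps.

1. Add simple buyers, called *ballast*, to each segment $j$. Their total quota is $QN_j-D_j$, and each has quota at most $\min(N_j,1/K_j)$. Use as few as possible.
2. Replace every simple buyer by a $d$-buyer with the same quota. His first slot is his old segment, and his other slots are new segments that only he uses. Make these so small that the ones created for segment $j$ have total size at most $1/2$.

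Every buyer now uses $d$. We write $X'_j$ for purchases in the realized market, and keep $X_j$ for purchases by the buyers of the design.

**Lemma B.1.** Let $j$ be a segment of the design. It is balanced at any profile at which
$$X'_j\le QN_j+\tfrac12,\qquad\text{and}\qquad X'_j\ge QN_j-\tfrac12\ \text{ unless } j\text{ is full}.\tag{5}$$
Moreover, $X_j\le D_j$ implies $X'_j\le QN_j$.

*Proof.* Let $X''_j$ denote purchases after the first step. By (1), a replacement buyer takes at most $\min(s_j,b)$ from $j$, and at least this amount minus the size of his new segments. So $X''_j-\frac12\le X'_j\le X''_j$. Also $X''_j\le X_j+QN_j-D_j$, which gives the last statement.

Assume (5). If $j$ is not full, these inequalities give $X_j\ge D_j-1\ge1$, and hence $s_j\ge1/K_j$. So whether or not $j$ is full, every ballast buyer fills his quota. Therefore $X_j=X''_j-QN_j+D_j\le D_j+1$. ∎

### B.2 Part 2: Wires

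A wire carries demand that is displaced from one segment to another segment, which may be much smaller.

**Lemma B.2.** There is $\mu\in(0,1)$ such that, for all rationals $u,g>0$, there is $\lambda>0$ with the following property. For every integer $L\ge1$, a *source* segment of size $u$ can be joined to a *target* segment by a *wire* with a *baseline* $Z^\circ\ge0$. The wire consists of new segments and $d$-buyers, exactly $L$ of whom use the source. Let $A$ and $Z$ be the wire's total purchases from the source and the target. Whenever the new segments are balanced:

- **(W1)** If the source has availability at least $(1-\mu)u$ and the target has availability at least $g$, then $Z-Z^\circ\ge Lu-A-\lambda$.
- **(W2)** If the source is full, then $Z\le Z^\circ$.

Note that $\lambda$ does not depend on $L$, and that $A\le Lu$ always holds.

*Proof.* **Step 1: An uneven purchase.** We claim that there are a profile $s$ and slots $i,i'$ such that $x=d(s)$ satisfies $x_{i'}<x_i$ and $x_{i'}<s_{i'}$. Otherwise, at every profile, each slot that is not bought out has the largest purchase. Then $d$ is the equal split rule, which is safe.

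By Claim 4.1 and consistency, $d$ also returns $x$ when slot $i'$ has availability $1$ and every other slot $l$ has availability $x_l$. Fix rationals $\rho,\mu\in(0,1)$ with
$$(1-\mu)(1+\rho)>1+x_{i'}/x_i.\tag{6}$$

**Step 2: One link.** Take $L$ buyers of quota $b$, with slot $i$ on the source and slot $i'$ on the target. In each other slot $l$, give each buyer his own pad of size $bp_l$. Here $b$ and the $p_l$ are positive rationals close to $u/x_i$ and $x_l$, respectively.

Let $Z^\circ$ be the total purchase from the target when the source and pads are full and the target has availability $b$. By Claim 4.1, no other availability of the target gives a larger purchase. This is (W2).

Suppose now that the source has availability at least $(1-\mu)u$ and the target at least $(1-\mu)\rho u$. The total mass available to each buyer is at least $(1-\mu)(1+\rho)u+b\sum_lp_l$. By (6), this exceeds $b$ once the approximations are close enough. Each buyer then fills his quota, so
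$$A+Z\ge Lb\Big(1-\sum_lp_l\Big).$$
As $b\to u/x_i$ and $p_l\to x_l$, the right side tends to $Lu(1+x_{i'}/x_i)$. By Step 1 and continuity, $Z^\circ$ tends to $Lux_{i'}/x_i$. We can therefore fix the approximations, depending on $L$, so that $Z-Z^\circ\ge Lu-A-1$.

**Step 3: A chain of links.** Choose $r\ge1$ with $\rho^ru\le g$. Connect links $0,\dots,r-1$ in series, where link $k$ has $L_k$ buyers and a source of size $u^{(k)}=\rho^ku$. Write $A_k$, $Z_k$ and $Z_k^\circ$ for its purchases and baseline.

Set $L_0=L$. For $k\ge1$, choose $L_k$ so that $\mu L_ku^{(k)}$ is at least the total quota of link $k-1$. Give the segment between links $k-1$ and $k$ the capacity
$$D=\big\lceil Z^\circ_{k-1}+L_ku^{(k)}\big\rceil+2 .$$

If this segment had availability below $(1-\mu)u^{(k)}$, its purchases would be below $L_ku^{(k)}<D-1$, contradicting balance. So under the hypotheses of (W1), Step 2 applies to every link. Balance also gives
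$$L_ku^{(k)}-A_k\ge Z_{k-1}-Z^\circ_{k-1}-4 .$$
Combining these bounds along the chain proves (W1) with $\lambda=5r$.

Finally, if $Z_{k-1}\le Z^\circ_{k-1}$, the purchases from the intermediate segment are at most $D-2$, so it is full. Thus (W2) also passes along the chain. ∎

### B.3 Part 3: Switches

Since $d$ is unsafe, raising the availability in some slot raises the purchase in another. Call these slots $1$ and $2$. By continuity, there are positive rationals $t_0<t_1$ and $u_2,\dots,u_m$ such that, writing
$$y(t)=d(t,u_2,\dots,u_m),\qquad \ell=y(t_0),\qquad h=y(t_1),$$
we have $\eta:=h_2-\ell_2>0$. By Claim 4.1, $y_1$ is nondecreasing, so $\kappa:=h_1-\ell_1\ge0$.

Since $\ell_2<u_2$, some records are unbought at $t_0$. By (1), both $\ell$ and $h$ therefore sum to $1$, and
$$\sum_{i\ge3}(\ell_i-h_i)=\kappa+\eta.\tag{7}$$

Set
$$\gamma=\eta/4,\qquad a=\kappa+\gamma,\qquad \zeta=\eta/(32m),\qquad g=t_0/2 .$$
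Choose $\delta>0$ smaller than $g$, $t_1-t_0$ and every $\mu u_i$. Make it so small that changing each argument of $d$ by at most $\delta$ changes each output by at most $\zeta$. Let $\Lambda$ be the sum of the constants $\lambda$ in Lemma B.2 for the pairs $(u_i,g)$, $i\ge2$. Fix an integer $R_0$ with
$$R_0\zeta\ge2,\qquad R_0\gamma\ge2\Lambda,\qquad R_0\gamma\ge a .$$

A *switch* consists of a *control* segment of size $t_1$ and one or two *banks*. A bank has an integer *strength* $R\ge R_0$, a *reference* $(c_2,\dots,c_m)\in[0,1]^{m-1}$, and a target segment. It contains:

- for each $i\ge2$, a new *relay* segment of size $u_i$ and capacity $D_i=Lu_i+\lceil R(c_i+2\zeta)\rceil$, where $L=\lceil R/\delta\rceil$;
- $R$ buyers with rule $d$ and quota $1$, each with slot $1$ on the control and slot $i$ on relay $i$;
- a wire from each relay to the target, with parameters $u_i$, $g$ and $L$.

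The *signal* of the bank is the sum of $Z-Z^\circ$ over its wires.

The control may itself be the target of other banks. Let $\theta$ be the sum of the baselines of the incoming wires. The *input* $I$ of the switch is the mass that these wires buy from the control, minus $\theta$. In other words, $I$ is the sum of the incoming signals.

We complete the control with $M$ simple buyers of quota $t_0$, where $M\delta$ is at least the total quota of all its other buyers. If $\bar R$ is the total strength of the banks of the switch, the control has capacity
$$D=Mt_0+\big\lceil\theta+\bar R(h_1+2\zeta)\big\rceil .$$
A bank's wires depend only on its strength, and $M$ is chosen after all wires. So these choices are not circular, even when switches are connected in a cycle.

**Lemma B.3.** Suppose that the relays of a switch and the new segments of its wires are balanced, and that its control is balanced or full. Let $t$ be the availability of the control.

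- (a) We have $t\ge t_0-\delta\ge g$, and each relay $i$ has availability at least $u_i-\delta$.
- (b) If $I\le0$, then purchases from the control are at most $D-2$, and $t=t_1$. If $I\ge a\bar R$ and the control is balanced, then $t<t_0$.
- (c) Let $\hat t\in[t_0,t_1]$ be within $\delta$ of $t$. For a bank of strength $R$ and reference $c$, let $E=\sum_{i\ge2}\max(0,y_i(\hat t)-c_i)$. If $E=0$, its signal is at most $0$. If its target has availability at least $g$, its signal is at least $\max(-\Lambda,\ R(E-\gamma))$.

*Proof.* (a) If $t<t_0-\delta$, the choice of $M$ puts purchases from the control below $Mt_0\le D-1$. If relay $i$ has availability below $u_i-\delta$, its purchases are below $Lu_i-L\delta+R\le D_i-1$. Both contradict balance.

By (a), each of the $\bar R$ buyers of quota $1$ buys within $\zeta$ of $y(\hat t)$ in every slot. This holds for every $\hat t$ as in (c), and in particular for $\hat t=\max(t,t_0)$.

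(b) If $I\le0$, purchases from the control are at most
$$Mt_0+\theta+\bar R(h_1+\zeta)\le D-2,$$
so it is full. Suppose instead that $I\ge a\bar R$ and $t\ge t_0$. Since $\gamma\ge5\zeta$, purchases are at least
$$Mt_0+\theta+\bar R(\kappa+\gamma)+\bar R(\ell_1-\zeta)\ \ge\ Mt_0+\theta+\bar R(h_1+4\zeta)\ \ge\ D+3 .$$
This contradicts balance.

(c) If $E=0$, purchases from relay $i$ are at most $Lu_i+R(c_i+\zeta)\le D_i-2$. So every relay is full, and (W2) shows that the signal is at most $0$.

In general, let $A_i$ be the mass that the wire buys from relay $i$. Balance gives
$$Lu_i-A_i\ \ge\ R(y_i(\hat t)-\zeta)-R(c_i+2\zeta)-2\ \ge\ R(y_i(\hat t)-c_i-4\zeta).$$
The left side is also nonnegative. Since $4m\zeta=\gamma/2$, summing gives
$$\sum_{i\ge2}(Lu_i-A_i)\ge\max\big(0,\ R(E-\gamma/2)\big).$$
By (a), (W1) applies to each wire. The wires lose at most $\Lambda\le R\gamma/2$ in total, which proves the bound. ∎

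### B.4 Part 4: Logic

An *amplifier* of strength $R$ is a switch with one bank, of strength $R$ and reference $(h_2,\dots,h_m)$. Apply Lemma B.3(c) with $\hat t=t_1$ and with $\hat t=t_0$, and use (7). We obtain:

- if $t\ge t_1-\delta$, the signal is at most $0$;
- if $t\le t_0$ and the target has availability at least $g$, the signal is at least $R(\kappa+\eta-\gamma)=R(a+2\gamma)\ge a(R+1)$.

Choose an integer $R_1\ge R_0$ with $\gamma R_1\ge aR_0$, and let $H=2aR_1+\Lambda+5$. Choose an integer $R_*\ge R_0$ with $aR_*\ge H$.

A *node* is a chain of amplifiers of strengths $R_0,R_0+1,\dots,R_*$, each targeting the control of the next. Its input is that of the first amplifier, and its signal is that of the last. Its *value* is read from the availability $t$ of the last control: the value is $0$ if $t\ge t_1-\delta$, it is $1$ if $t\le t_0$, and it is $\bot$ otherwise.

When the segments of a node are balanced, Lemma B.3 and induction along the chain give:

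- **(N1)** An input at most $0$ forces value $0$. An input at least $aR_0$ forces value $1$.
- **(N2)** Value $0$ gives a signal at most $0$. If the target has availability at least $g$, value $1$ gives a signal at least $H$, and every value gives a signal at least $-\Lambda$.

A *cell* is a switch together with two *output* nodes $p$ and $q$. Its control is the target of one or two *input* nodes. It has two banks of strength $R_1$. The first has reference $(\ell_2,1,\dots,1)$ and feeds $p$. The second has reference $(\ell_2+\eta/2,1,\dots,1)$ and feeds $q$. We use the name of a node for its value.

**Lemma B.4.** Suppose all segments of a cell and of its input nodes are balanced. Then:

- **(C1)** If all inputs are $0$, the control is full. If the control is full, then $p=q=1$.
- **(C2)** If some input is $1$, then $p=q=0$.
- **(C3)** We always have $p=1$ or $q=0$.

The second statement in (C1) does not require the control to be balanced.

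*Proof.* If all inputs are $0$, then $I\le0$, so $t=t_1$. At $\hat t=t_1$ both banks have $E\ge2\gamma$. Both signals are then at least $\gamma R_1\ge aR_0$, and (N1) gives $p=q=1$.

If some input is $1$, then $I\ge H-\Lambda\ge2aR_1$, so $t<t_0$. At $\hat t=t_0$ both banks have $E=0$, so $p=q=0$.

For (C3), take $\hat t=\max(t,t_0)$. If $y_2(\hat t)\ge\ell_2+\eta/2$, the first bank has $E\ge2\gamma$, so $p=1$. Otherwise the second bank has $E=0$, so $q=0$. ∎

Cells implement the following gates on the values $\{0,1,\bot\}$.

- **NOR** outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$. **NOT** is the case of one input. For both we use output $p$ of a cell.
- **PURIFY** has one input and two outputs. At least one output is in $\{0,1\}$, and both outputs equal the input if the input is in $\{0,1\}$. We use a NOT followed by a one-input cell.

A tree of PURIFY gates makes any number of copies of a value in $\{0,1\}$.

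Finally, a *meter* is a segment of size at least $1$ that is the target of one node and has no other buyers. Its capacity is $\lceil\theta\rceil+2$, where $\theta$ is the sum of the incoming baselines. By (N2) and $H\ge5$, a balanced meter satisfies:

- **(M)** If its node has value $0$, it is full. If its node has value $1$, its availability is below $g$.

Every node that is not otherwise used targets a meter of size $1$.

### B.5 Part 5: Proof of Theorem 4.4

The constructions above use finitely many sizes, capacities and quotas, and boundedly many buyers per segment. These constants depend only on $d$ and are built into the reductions. Below we add one more component of bounded description, and we enlarge certain segments without changing their capacities. Hence a single constant $Q$ realizes all our designs.

#### B.5.1 Computation

An instance of Pure-Circuit is a circuit, possibly with cycles, in which every node is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ that satisfy all gates. With the gates NOT, NOR and PURIFY, finding a solution is PPAD-hard, even when every node is the input of exactly one gate [8, Corollary 2.3].

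Build the given circuit from cells and realize the design. The market has size linear in the circuit. Let $s$ be an $\varepsilon$-equilibrium. For each segment $j$ there are two cases:

- If $e_j\le Q$, then $s_j\ge(1-\varepsilon)N_j$ and $X'_j\le QN_j$.
- If $e_j>Q$, then $|X'_j-QN_j|=N_je_j\,|\alpha_j-Q/e_j|\le\varepsilon N_je_j$.

Make every segment of the first kind full. Sizes and numbers of buyers per segment are bounded, quotas come from a finite set, and $d$ is uniformly continuous. So for a small enough constant $\varepsilon$, the new profile satisfies (5) at every segment of the design. By Lemmas B.1 and B.4, its node values solve the circuit.

If also $\varepsilon t_1\le\delta$, the rounding changes no node's value. The solution can then be read directly from $s$, with $\delta$ taken rational. ∎

#### B.5.2 No Largest Equilibrium

A *latch* consists of two one-input cells, with outputs $(p,q)$ and $(p',q')$. The node $p$ is the input of the second cell, and $p'$ is the input of the first.

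**Claim B.5.** Consider the realization of a design made of cells and meters that contains some disjoint latches.

1. In every equilibrium, each latch has $q=0$ or $q'=0$.
2. Select one cell in each latch. There is an equilibrium in which each selected cell has a full control and outputs $(1,1)$, and the other cell of its latch outputs $(0,0)$.

*Proof.* In an equilibrium, every segment of the design is balanced, by Claim 3.1 and Lemma B.1. If $q\ne0$, then $p=1$ by (C3), and so $q'=0$ by (C2). This proves part 1.

For part 2, hold the controls of the selected cells full. Apply Brouwer's theorem to the remaining coordinates of the map in Claim 3.1. At the resulting profile, every other segment satisfies (2), so every other segment of the design is balanced.

By (C1), a selected cell outputs $(1,1)$. By (C2), its partner outputs $(0,0)$. The selected cell thus has input $I\le0$, and Lemma B.3(b) puts the purchases from its control below capacity. By the last statement of Lemma B.1, this control also satisfies (2). So the profile is an equilibrium. ∎

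Now take a single latch. The control of each of its two cells is full in some equilibrium. In a largest equilibrium both would be full, giving $q=q'=1$ by (C1). This contradicts Claim B.5. ∎

#### B.5.3 Prediction

Take a 3-CNF formula of length $\nu$. Create a latch for each variable, with $q$ and $q'$ representing its two literals. Copy these nodes with PURIFY trees. Evaluate the formula on the copies, building OR as NOT after NOR, and AND as NOR after two NOTs.

These gates are correct on inputs in $\{0,1\}$. In addition, AND outputs $0$ whenever either input is $0$. Negate the final result and attach it to a meter of size $\nu^c$, for a fixed integer $c>1/\beta$.

If the formula is satisfiable, Claim B.5 gives an equilibrium whose literals spell a satisfying assignment. The negated result is $0$, and the large meter is full by (M).

Suppose the formula is unsatisfiable, and consider any equilibrium. By Claim B.5, some truth assignment makes true every literal whose node is not $0$. This assignment falsifies a clause, and all literals of that clause have value $0$. So the formula evaluates to $0$ and its negation to $1$. By (M), the large meter has availability below $g$.

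All other segments have total size $O(\nu)$. The ballast of the large meter gives $K=\Theta(\nu^c)$. The participation rate is therefore $1-O(\nu^{1-c})$ in the first case and $O(\nu^{1-c})$ in the second. Since $c\beta>1$, we have $\nu^{1-c}=o(K^{\beta-1})$. This proves part 3. ∎

#### B.5.4 Price

**Step 1: A sensor for the price.** Create a *sensor* segment of size $N_S\ge\max(1,g)$ and capacity $2$. Create a cell whose input comes from $J$ buyers with rule $d$ and quota $g$, in place of incoming wires, where $Jg\ge2H+8$. Each of these buyers has slots $1$ and $2$ on the sensor and the cell's control, in an order fixed below. His other slots are pads. The pads all have the same size, and their total size is at most $1$.

When the pads are full and both the sensor and the control have availability at least $g$, each of these buyers makes one fixed purchase, by Claim 4.1. One of slots $1$ and $2$ receives at most $g/2$ of it. Put that slot on the control, and use $\theta=Jg/2$ in the definition of the cell.

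Suppose that every segment of the design, except possibly the sensor, is balanced. The control has availability at least $g$ by Lemma B.3(a), so the $J$ buyers fill their quotas. As in the proof of Lemma B.4:

- If the sensor is full, then $I\le0$, and the cell outputs $1$.
- If the sensor is balanced, the $J$ buyers take at most $3$ from it and at most $1$ from their pads. Then $I\ge Jg/2-4\ge H$, and the cell outputs $0$.

Copy the output $p$ to $T$ nodes with a PURIFY tree, and attach each copy to a meter of size $N_G$. If $T\ge N_S$, all other segments of the realized market have total size at most $CT$, where $C$ depends only on $d$.

**Step 2: The parameters.** We choose them in the following order.

1. Choose $N_G\ge1$ with $(C+g)/N_G\le\beta$.
2. Choose a rational $\xi\in(0,\beta)$ so small that raising the price from $1$ to $1+\xi$ changes $X'_j$ by at most $1/2$, at every profile and every segment of the design other than the sensor.
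3. Choose $N_S\ge\max(1,g)$ with $\xi QN_S>Jg$.
4. Choose $T\ge N_S$.

The second choice is possible by Claim 4.1. It does not depend on $N_S$ or $T$, because the segments concerned have boundedly many buyers, with quotas from a finite set, once $N_G$ is fixed.

**Step 3: The two prices.** In any equilibrium at price $1$, every segment of the design is balanced. The cell outputs $0$, so all $T$ large meters are full. The participation rate is at least $1-C/N_G\ge1-\beta$.

Now take any equilibrium at price $1+\xi$. The buyers of the sensor have total quota
$$\frac{QN_S-2+Jg}{1+\xi}<QN_S ,$$
so the sensor is full by (2). Evaluate purchases at this same profile, but with price $1$. By the choice of $\xi$, they satisfy (5) at every other segment of the design, so those segments are balanced. The cell therefore outputs $1$, and by (M) every large meter has availability below $g$. The participation rate is at most $(C+g)/N_G\le\beta$. This completes the proof of Theorem 4.4. ∎
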